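# Prefix-Sum Error Controls Private Learning: A matched optimizer for every matrix mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization (MF) mechanisms for differentially private training are designed, tuned and compared by the root-mean-squared error (RMSE) of their gradient prefix sums. For Lipschitz convex losses, the known risk bound for a general mechanism scales with the *square root* of this error, and it shows no advantage over DP-SGD with a tuned batch size. We prove a *linear* bound. For every matrix mechanism run for $n$ steps, we construct an optimizer whose excess risk due to noise is at most a constant times the normalized RMSE times $\sqrt{\log n}$. The optimizer only post-processes the noisy gradients, so all privacy guarantees are preserved, and no smoothness is needed. We also determine the minimax risk of banded mechanisms in high dimension, up to absolute constants: for $\hat b\lesssim n/\log^3 n$, having $\hat b$ bands is equivalent to dividing the noise multiplier of DP-SGD by $\sqrt{\hat b}$.

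## 1 Introduction

We study training with matrix mechanisms for differential privacy (DP). In each of $n$ steps, the mechanism averages $B$ gradients in $\mathbb R^d$, clipped to norm $G$. It releases the average $g_t$ as

$$\hat g_t=g_t+\frac{G\sigma}{B}\,[C^{-1}z]_{[t,:]}. \tag{1}$$

Here $C\in\mathbb R^{n\times n}$ is invertible and lower triangular, $z\in\mathbb R^{n\times d}$ is standard Gaussian, and $\sigma>0$ is the noise multiplier. Any optimizer may consume the $\hat g_t$. This covers DP-SGD ($C=I$), DP-FTRL [2, 3], and the banded mechanism BandMF of Choquette-Choo et al. [1].

In **mechanism design**, $C$ is judged by

$$\operatorname{rmse}(C)=\|AC^{-1}\|_F/\sqrt n,$$

where $A$ is the lower-triangular matrix of ones. In [1], this quantity selects the matrix and the number of bands, and it measures the advantage over DP-SGD. Its use as a proxy for learning performance is supported by experiments.

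In **learning theory**, the support is much weaker. Write

$$\lambda(C)=\frac{\sigma\sqrt d}{Bn}\operatorname{rmse}(C).$$

For convex $G$-Lipschitz losses and comparators of norm at most $R$, the analyses of [2, 3] give excess risk $O(GR\,(n^{-1/2}+\sqrt\lambda))$. This is informative only when $\lambda<1$, so the square root is a polynomial loss. In one pass over $m$ examples it gives a rate of about $d^{1/4}/\sqrt{\epsilon m}$ at best. Independent noise with large batches already achieves that rate.

**Contributions for general mechanisms.** We remove the square root for all mechanisms at once, by matching the optimizer to the noise.

**Theorem 1** (Informal version of Theorems 3 and 4). *For every $C$ there is an explicit optimizer, seeing only the outputs (1), whose excess risk on convex $G$-Lipschitz losses is*

$$O\!\left(GR\left(n^{-1/2}+\lambda(C)\sqrt{\log (n+1)}\right)\right).$$

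*For $C=I$, every optimizer has worst-case excess risk $\Omega(GR\min\{1,\lambda(I)\})$.*

Thus, among mechanisms with a given prefix-sum RMSE, independent noise is the worst for convex learning, up to the factor $\sqrt{\log n}$. An RMSE advantage over DP-SGD carries over to the noise term of the risk, losing at most that factor. The matrix need not be Toeplitz, banded or nonnegative. It can be the output of a numerical solver.

**Contributions for banded mechanisms.** Consider $\hat b$-banded matrices with column norms at most one. For $d\ge4n$ and $\hat b\le n/\log_2^3(2n)$, Theorem 5 shows that the best excess risk, over all such matrices and all optimizers, is

$$\Theta\!\left(GR\,\min\left\{1,\ \frac1{\sqrt n}+\frac{\sigma\sqrt d}{B\sqrt{n\hat b}}\right\}\right).$$

The RMSE-optimized matrices of [1] attain this up to $O(\sqrt{\log n})$. We also show that, with enough participations on fresh data, banding loses only a constant factor under minimum-separation participation. In a single pass, the risk falls as $\hat b^{-1/4}$ until it is within a logarithmic factor of the optimal rate.

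**Related work.** Pillutla et al. [4] survey matrix mechanisms. Koloskova et al. [5] analyze gradient descent with linearly correlated noise on smooth losses. They find that prefix-sum error does not capture its behavior, and they change the design objective. We keep the objective and change the optimizer. Choquette-Choo et al. [6] separate correlated from independent noise for linear regression. For smooth losses, [7, 8] obtain near-optimal one-pass rates by applying tree aggregation to gradient *differences*.

Without smoothness, the optimal population rate [9] is reached in [10, 11, 12], in some cases up to logarithms, with superlinearly many gradients in high dimension. Whether DP-FTRL-style methods can reach it is asked in [1, 2]. Menart and Nikolov [13] prove lower bounds for oracles that privatize each batch separately. The case $\hat b=1$ of Theorem 5 agrees with their $\sqrt d/\alpha^2$ gradient bound for DP-SGD at risk $\alpha$. Matrix mechanisms avoid that bound by sharing secret noise between steps.

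Several ingredients come from elsewhere. Querying at a running average is due to Nesterov and Shikhman [14] and Cutkosky [15]. Matching the memory of a dynamical system to the covariance of its noise is the fluctuation–dissipation principle of generalized Langevin equations [16]. The change of variables in Lemma A.2 follows Jarzynski's derivation of the second law of thermodynamics [17]. The lower bounds use a standard testing argument and the hard function of Garg et al. [18]. Our banded matrix is a reweighted forest of binary trees [19, 20].

## 2 Matrix Mechanisms, Prefix-Sum Error, and Excess Risk

**The learning problem.** An instance is a distribution over convex $G$-Lipschitz losses on $\mathbb R^d$, together with a measurable choice of subgradients. Its mean loss $F$ is assumed finite. At step $t$ the optimizer names a point $\theta_t\in\mathbb R^d$. The vector $g_t$ averages the subgradients at $\theta_t$ of $B$ fresh examples, so clipping is inactive. The optimizer sees only $\hat g_t$. After $n$ steps it returns $\hat\theta$ with $\|\hat\theta\|\le R$. We study the normalized minimax risk

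$$\operatorname{Risk}(C)=\frac1{GR}\ \inf_{\text{optimizers}}\ \sup_{\text{instances}}\ \Big(\mathbb E F(\hat\theta)-\min_{\|\theta\|\le R}F(\theta)\Big).$$

Optimizers may be randomized, and they know $C,\sigma,B,G,R$. Returning $0$ shows that $\operatorname{Risk}(C)\le1$.

**Notation.** Put $\nu=G\sigma/B$. Let $\mathbf 1$ be the all-ones vector, and let $\mathbf 1_t$ be the indicator of $\{1,\dots,t\}$. A lower-triangular $C$ is $\hat b$-*banded* if $C_{[i,j]}=0$ whenever $i-j\ge\hat b$.

**Privacy.** Our optimizers post-process (1). The whole transcript, including every $\theta_t$, therefore inherits any guarantee that the mechanism has for adaptively chosen gradients. For example, suppose each example participates once and all columns of $C$ have norm at most one. Then the mechanism satisfies $(1/\sigma)$-Gaussian DP under zero-out adjacency [3].

**Why small prefix errors are not enough by themselves.** An adversary allowed prefix errors of norm $wG$ can delay all gradients by $w$ steps. In high dimension this forces excess risk of order $GR\sqrt{w/n}$ [21]. Hence no argument that uses only the size of the prefix errors can remove the square root. We also use that the noise is Gaussian with known covariance.

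## 3 An Optimizer Matched to the Noise

We first treat noise whose prefix sums are *all* small, in a slightly more general oracle model.

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is convex. The response at step $t$ is $\hat g_t=g_t+\xi_t$, where $g_t=\mathsf g_t(\theta_t,\omega_t)$ for a measurable map $\mathsf g_t$. Moreover:

1. The variables $\omega_1,\dots,\omega_n$, the matrix $\xi\in\mathbb R^{n\times d}$, and the optimizer's randomness are mutually independent.
2. For every $\theta$, we have $\mathbb E\,\mathsf g_t(\theta,\omega_t)\in\partial F(\theta)$ and $\mathbb E\|\mathsf g_t(\theta,\omega_t)\|^2\le G_t^2$, where $\sum_tG_t^2\le V$.
3. The columns of $\xi$ are i.i.d. $\mathcal N(0,\Sigma)$ for a known, possibly singular, $\Sigma$. For some $\mathcal E>0$, we have $\mathbf 1_t^\top\Sigma\mathbf 1_t\le\mathcal E^2$ for all $t$.

Let $L$ be lower triangular with $LL^\top=\Gamma:=I+\Sigma/\mathcal E^2$, and put $\beta=L^{-1}\mathbf 1$. If $\Gamma_t$ is the leading $t\times t$ block of $\Gamma$, Cauchy–Schwarz gives

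$$\sum_{s\le t}\beta_s^2=\mathbf 1^\top\Gamma_t^{-1}\mathbf 1\ \ge\ \frac{t^2}{\mathbf 1^\top\Gamma_t\mathbf 1}\ \ge\ \frac{t^2}{t+1}\ >\ t-1. \tag{2}$$

We may therefore define $\gamma_t=(1-t+\sum_{s\le t}\beta_s^2)^{1/2}$, with $\gamma_0=1$. Since $\beta_t^2+\gamma_{t-1}^2=1+\gamma_t^2$, there is a plane rotation $O_t$ with

$$O_t\binom{\beta_t}{\gamma_{t-1}}=\binom{1}{\gamma_t}. \tag{3}$$

> **Algorithm 1: the matched optimizer, with step size $\eta$**
>
> Set $\rho=\eta\mathcal E$. Draw $\theta_0,v_1,r_0$ independently from $\mathcal N(0,\rho^2I_d)$.
>
> For $t=1,\dots,n$:
>
> 1. Query $\theta_t=(t\,\theta_{t-1}+v_t)/(t+1)$ and receive $\hat g_t$.
> 2. Set $y_t=v_t-\eta\hat g_t$.
> 3. Set $\dbinom{v_{t+1}}{r_t}=O_t\dbinom{[L^{-1}y]_{[t,:]}}{r_{t-1}}$, coordinate by coordinate.

Step 3 uses only $y_1,\dots,y_t$, because $L$ is lower triangular. If $\Sigma=0$ and $L=I$, it sets $v_{t+1}=y_t$, and the algorithm is SGD queried at a running average.

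**Theorem 2.** *Under Assumption 1, for every $\eta>0$, $x\in\mathbb R^d$ and $t\le n$, Algorithm 1 satisfies*

$$\mathbb EF(\theta_t)-F(x)\le\frac1{t+1}\left(\frac{2\|x\|^2}{\eta}+\eta Q\right),\qquad Q=2V+3d\,\mathcal E^2\ln(n+1).$$

The idea is that step 3 turns the privacy noise into a random *initialization*. We show that Algorithm 1 is exactly gradient descent without privacy noise in a larger space, started from an isotropic Gaussian. Inequality (2) ensures that the comparator embeds in this space with norm $\sqrt2\|x\|$.

The Gaussian start has a large norm, so the usual regret bound, which discards the final distance to the comparator, is useless. However, every step preserves volume. The final distance therefore cannot be much smaller than the initial one, and the two almost cancel. The proof is in Appendix A.

**Constraints.** Suppose $F$ is $G$-Lipschitz, and let $\mathcal K$ be the ball of radius $R$. The optimizer can run on $\tilde F=F+G\operatorname{dist}(\cdot,\mathcal K)$ by adding a subgradient of the penalty to each response. Let $V$ refer to this modified oracle. The projection $\hat\theta$ of $\theta_n$ onto $\mathcal K$ satisfies $F(\hat\theta)\le\tilde F(\theta_n)$. Taking $\eta=R\sqrt{2/Q}$ in Theorem 2 gives

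$$\mathbb EF(\hat\theta)-\min_{\mathcal K}F\ \le\ \frac{R\sqrt{8Q}}{n+1}\ \le\ \frac Rn\left(4\sqrt V+5\,\mathcal E\sqrt{d\ln(n+1)}\right). \tag{4}$$

**Efficient implementation.** Suppose $\Sigma=\nu^2C^{-1}C^{-\top}$ and $C$ is $\hat b$-banded. The Cholesky factor $\tilde L$ of $CC^\top+(\nu/\mathcal E)^2I$ is also $\hat b$-banded, and we may take $L^{-1}=\tilde L^{-1}C$. After precomputation, Algorithm 1 needs $O(\hat bd)$ time per step and $O(\hat bd)$ memory. This is the same order as generating the noise.

## 4 From RMSE to Excess Risk

A small RMSE allows some prefix sums to be very noisy, so Theorem 2 does not apply directly. Our main result handles this for an arbitrary matrix.

**Theorem 3.** *For every invertible lower-triangular $C$,*

$$\operatorname{Risk}(C)\le\frac{12}{\sqrt n}+90\sqrt{\ln(n+1)}\cdot\frac{\sigma\sqrt d}{Bn}\operatorname{rmse}(C).$$

Simply discarding the noisy steps would destroy the cancellation of noise across steps. Instead, the optimizer queries the origin at those steps and keeps their responses. It removes their mean using an equal number of responses, also at the origin, from an initial calibration period. A greedy schedule ensures that each corrected sum involves only three accurate prefix sums. Theorem 2 then applies to the corrected stream.

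The next result bounds what any optimizer can do with a given mechanism.

**Theorem 4.** *For every invertible lower-triangular $C$,*

$$\operatorname{Risk}(C)\ge\frac18\min\left\{1,\ \frac{\sigma\sqrt d}{B\,\|C\mathbf 1\|}\right\}.$$

*If $d\ge4n$, then also $\operatorname{Risk}(C)\ge1/(4\sqrt n)$.*

For DP-SGD we have $\|C\mathbf 1\|=\sqrt n\ge\operatorname{rmse}(I)$, so $\operatorname{Risk}(I)\ge\frac18\min\{1,\lambda(I)\}$. Linear dependence on RMSE is therefore the best possible for a bound that covers all mechanisms. Both proofs are in Appendix B.

## 5 The Minimax Risk of Banded Mechanisms

The sensitivity and amplification bounds of [1] depend on a banded matrix through its number of bands and its largest column norm. Accordingly, let $\mathcal C_{\hat b}$ be the set of invertible lower-triangular $\hat b$-banded matrices with column norms at most one. Define

$$\psi=\min\left\{1,\ \frac1{\sqrt n}+\frac{\sigma\sqrt d}{B\sqrt{n\hat b}}\right\}.$$

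**Theorem 5.** *For every $1\le\hat b\le n$ there is an explicit $C_\circ\in\mathcal C_{\hat b}$ with*

$$\operatorname{Risk}(C_\circ)\le8\left(\frac1{\sqrt n}+\frac{\sigma\sqrt d}{B\sqrt{n\hat b}}+\frac{\sigma\sqrt d\,\log_2^{3/2}(2n)}{Bn}\right). \tag{5}$$

*If $d\ge4n$, every $C\in\mathcal C_{\hat b}$ has $\operatorname{Risk}(C)\ge\psi/16$. If in addition $\hat b\le n/\log_2^3(2n)$, then*

$$\frac{\psi}{16}\le\inf_{C\in\mathcal C_{\hat b}}\operatorname{Risk}(C)\le16\,\psi .$$

The factor $\sqrt{\log n}$ disappears because most of the prefix error of $C_\circ$ comes from noise that is independent across steps. Theorem 2 charges that part to $V$, which carries no logarithm. The proofs for this section are in Appendix C.

**Optimizing banded matrices.** BandMF minimizes $\operatorname{rmse}(C)$ over lower-triangular $\hat b$-banded matrices with unit columns [1, Problem 2, with the prefix-sum workload]. This choice is nearly optimal for learning.

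**Corollary 5.1.** *If $d\ge4n$ and $\hat b\le n/\log_2^3(2n)$, the BandMF matrix $C^\star$ satisfies*

$$\operatorname{Risk}(C^\star)\le O(\sqrt{\log n})\cdot\inf_{C\in\mathcal C_{\hat b}}\operatorname{Risk}(C).$$

**Minimum-separation participation.** The $b$-min-sep sensitivity of $C$ is the supremum of $\|Cu\|_F$ over matrices $u$ whose rows have norm at most one and whose nonzero rows are at least $b$ steps apart [1]. Our learning model applies when each participation uses fresh data from a common distribution.

**Corollary 5.2.** *Let $n=kb$, with $k\ge\log_2^3(2n)$ and $d\ge4n$. Over all $C$ of $b$-min-sep sensitivity at most one, banded or not,*

$$\inf_C\operatorname{Risk}(C)=\Theta\!\left(\min\left\{1,\ \frac1{\sqrt n}+\frac{\sigma\sqrt d}{Bb}\right\}\right).$$

*A $b$-banded matrix attains this order.*

**The number of bands in one pass.** Fix $m$ examples and a Gaussian DP parameter $\mu$, and set $\sigma=1/\mu$. Let $\mathrm{OPT}_{\hat b}$ be the infimum of $\operatorname{Risk}(C)$ over all $n,B$ with $nB\le m$ and all $C\in\mathcal C_{\hat b}$.

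**Corollary 5.3.** *Suppose $\alpha:=\sqrt d/(\mu m)\le1$. Then*

$$\mathrm{OPT}_{\hat b}=O\!\left(m^{-1/2}+\hat b^{-1/4}\sqrt\alpha+\alpha\log^{3/2}(2m)\right).$$

*If $d\ge4m$, then $\mathrm{OPT}_{\hat b}=\Omega\big(m^{-1/2}+\hat b^{-1/4}\sqrt\alpha+\alpha\big)$.*

One band gives the familiar rate $\sqrt\alpha$. With enough bands, the risk is within $O(\log^{3/2}m)$ of the optimal rate $m^{-1/2}+\alpha$. Up to that factor, the population-risk question of [1, 2] has a positive answer when the optimizer may depend on the mechanism.

## 6 Discussion and Limitations

A small prefix-sum RMSE is sufficient for convex learning with any matrix mechanism, provided the optimizer is matched to the noise. One can therefore choose $C$ and $\sigma$ by RMSE and privacy accounting, and then derive the optimizer from $C$.

The upper bounds require independent batches. This holds in one pass and when participants use fresh data. It also holds under per-step Poisson sampling, where $F$ is the empirical risk and only the constants change. It fails when the same examples are revisited in a fixed order or drawn from a fixed cyclic partition, as in the amplification scheme of [1]. We do not prove risk bounds for those schemes. The lower bounds do hold under data reuse with batches of size $B$, because all examples in our hard instances are identical.

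We do not know whether the factor $\sqrt{\log n}$ in Theorem 3 is necessary. The theorem does not rank mechanisms whose RMSE differs by a small constant, and it does not claim that a small RMSE is necessary for each individual mechanism. We have not treated nonconvex losses or evaluated Algorithm 1 experimentally.

## A Analysis for Section 3

Matrix norms in this appendix are Frobenius norms. Choose $M\in\mathbb R^{n\times n}$ with $MM^\top=\Sigma/\mathcal E^2$. We may realize the noise as $\eta\xi=-MW$, where $W\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,\rho^2)$ entries. Let $N=n+2$, and stack $v_1$, $r_0$ and the rows of $W$ into $U_0\in\mathbb R^{N\times d}$. The entries of $U_0$ are i.i.d. $\mathcal N(0,\rho^2)$. Let $e=(1,1,0,\dots,0)\in\mathbb R^N$.

### A.1 The noise as an initialization

**Lemma A.1.** *There are deterministic unit vectors $a_1,\dots,a_n\in\mathbb R^N$, with $\langle a_t,e\rangle=1$, such that*

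$$v_t=U_{t-1}^\top a_t,\qquad\text{where } U_t=U_{t-1}-\eta\,a_tg_t^\top .$$

*Proof.* Put $p_t=v_t-\eta g_t$, so that $y=p+MW$. For the moment, regard $p$ as a free input. Step 3 of the algorithm expresses $v=(v_1,\dots,v_n)$ as

$$v=\Phi p+JU_0,$$

where $\Phi$ and $J$ are deterministic and $\Phi$ is strictly lower triangular. We evaluate this linear map on two inputs, with $d=1$.

First, let all entries of $p$ and $U_0$ be independent standard Gaussians. Then $y\sim\mathcal N(0,\Gamma)$, so $L^{-1}y$ is standard Gaussian and independent of $(v_1,r_0)$. The rotations map $(v_1,r_0,L^{-1}y)$ orthogonally to $(v_1,\dots,v_{n+1},r_n)$. Hence $v$ is standard Gaussian, and

$$\Phi\Phi^\top+JJ^\top=I. \tag{6}$$

Second, let $p=\mathbf 1$ and $U_0=e$. Then $L^{-1}y=\beta$ and $v_1=r_0=1$. By (3) and induction, $v_{t+1}=1$ and $r_t=\gamma_t$ for all $t$. Hence

$$\Phi\mathbf 1+Je=\mathbf 1. \tag{7}$$

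Now substitute $p=v-\eta g$. The matrix $H=(I-\Phi)^{-1}\Phi$ is strictly lower triangular, and $(I-\Phi)^{-1}=I+H$. With $T=(I+H)J$, we obtain

$$v=TU_0-\eta Hg.$$

By (6) and (7),

$$TT^\top=(I+H)(I+H)^\top-HH^\top=I+H+H^\top,\qquad Te=\mathbf 1.$$

Let $a_t$ be row $t$ of $T$. These identities say that $\|a_t\|=1$, that $\langle a_t,e\rangle=1$, and that $H_{[t,s]}=\langle a_t,a_s\rangle$ for $s<t$. Therefore

$$v_t=U_0^\top a_t-\eta\sum_{s<t}\langle a_t,a_s\rangle g_s=U_{t-1}^\top a_t.\qquad\square$$

### A.2 Volume preservation

Put $S_t=(t+1)\theta_t=\theta_0+v_1+\dots+v_t$. By Lemma A.1, all these variables have finite second moments.

**Lemma A.2.** *Let $U^*\in\mathbb R^{N\times d}$ be deterministic, and let $s>0$ satisfy $\mathbb E\|S_t\|^2\le ds^2$. Then*

$$\mathbb E\|U_t-U^*\|^2\ge Nd\rho^2-2d\rho^2\ln(s/\rho).$$

*Proof.* Fix $\omega_1,\dots,\omega_n$. Step $j$ acts on the pair $(S,U)$ by the two successive maps

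$$(S,U)\mapsto(S+U^\top a_j,\ U),\qquad (S,U)\mapsto\Big(S,\ U-\eta\,a_j\,\mathsf g_j\big(\tfrac S{j+1},\omega_j\big)^\top\Big).$$

Each map translates one component by a measurable function of the other. By Fubini's theorem, each preserves Lebesgue measure. Hence so does $(S_0,U_0)\mapsto(S_t,U_t)$.

The pair $(S_0,U_0)$ is independent of the $\omega_j$. Its density $f$ is that of $\mathcal N(0,\rho^2I)$ in dimension $(N+1)d$. For every probability density $q$, volume preservation gives

$$\mathbb E\,\frac{q(S_t,U_t)}{f(S_0,U_0)}=\int q=1.$$

Let $q$ be the density of $\mathcal N(0,s^2I_d)\otimes\mathcal N(U^*,\rho^2I)$. Jensen's inequality gives $\mathbb E\ln q(S_t,U_t)\le\mathbb E\ln f(S_0,U_0)$. Written out, this is

$$d\ln\frac s\rho+\frac{\mathbb E\|S_t\|^2}{2s^2}+\frac{\mathbb E\|U_t-U^*\|^2}{2\rho^2}\ \ge\ \frac{(N+1)d}2 .$$

The second term is at most $d/2$, and the claim follows. $\square$

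### A.3 Proof of Theorem 2

**Regret.** Let $U^*=ex^\top$. Then $(U^*)^\top a_j=x$ and $\|U^*\|^2=2\|x\|^2$. By Lemma A.1,

$$\|U_j-U^*\|^2=\|U_{j-1}-U^*\|^2-2\eta\langle g_j,v_j-x\rangle+\eta^2\|g_j\|^2.$$

Sum over $j\le t$ and take expectations. We have $\mathbb E\|U_0-U^*\|^2=Nd\rho^2+2\|x\|^2$, and Lemma A.2 cancels the term $Nd\rho^2$. Since $\rho=\eta\mathcal E$,

$$\mathbb E\sum_{j\le t}\langle g_j,v_j-x\rangle\le\frac{\|x\|^2}\eta+\frac{\eta V}2+\eta d\mathcal E^2\ln\frac s\rho. \tag{8}$$

**Choice of $s$.** A crude bound suffices. Lemma A.1 and Minkowski's inequality give

$$(\mathbb E\|v_j\|^2)^{1/2}\le\rho\sqrt d+\eta\sum_iG_i\le\rho\sqrt d+\eta\sqrt{nV}.$$

The same bound holds for $\theta_0$. We may therefore take $s=\rho(n+1)^{3/2}(1+\kappa)$, where $\kappa=\sqrt{V/(d\mathcal E^2)}$. Using $\ln(1+\kappa)\le\kappa$ and $d\mathcal E^2\kappa\le(V+d\mathcal E^2)/2$, the right side of (8) is at most

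$$\frac{\|x\|^2}\eta+\eta V+\eta d\mathcal E^2\left(\tfrac32\ln(n+1)+\tfrac12\right). \tag{9}$$

**From regret to risk.** The points $\theta_j$ and $v_j$ are functions of $(\theta_0,U_0,\omega_1,\dots,\omega_{j-1})$, which is independent of $\omega_j$. In (8) we may thus replace $g_j$ by its conditional mean $\bar g_j\in\partial F(\theta_j)$.

Write $\Delta_j=F(\theta_j)-F(x)$. Since $v_j-x=(\theta_j-x)+j(\theta_j-\theta_{j-1})$, convexity gives

$$\langle\bar g_j,v_j-x\rangle\ge\Delta_j+j(\Delta_j-\Delta_{j-1})=(j+1)\Delta_j-j\Delta_{j-1}.$$

The sum telescopes, so $(t+1)\mathbb E\Delta_t$ is at most $\mathbb E\Delta_0$ plus (9).

At every point, $F$ has a subgradient of norm at most $G_1\le\sqrt V$. Hence

$$\mathbb E\Delta_0\le\sqrt V\big(\|x\|+\eta\mathcal E\sqrt d\big)\le\frac{\|x\|^2}{2\eta}+\eta V+\frac{\eta d\mathcal E^2}2.$$

Adding this to (9) and using $1\le\frac32\ln(n+1)$ proves the theorem. $\square$

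## B Analysis for Section 4

### B.1 Proof of Theorem 3

Let $\hat P_t=\sum_{i\le t}\hat g_i$, with $\hat P_0=0$. Each coordinate of the privacy noise in $\hat P_t$ has standard deviation $\nu\|[AC^{-1}]_{[t,:]}\|$. Call $t\in\{0,\dots,n\}$ *good* if this standard deviation is at most $4\nu\operatorname{rmse}(C)$, and *bad* otherwise. Time $0$ is good. By Markov's inequality, the number $K$ of bad times is at most $n/16$.

**The schedule.** Choose a good $t_0\in\{2K,\dots,3K\}$. Steps $1,\dots,t_0$ are *calibration* steps. For each later step $t$, let $w$ be the number of idle steps before it. Declare step $t$ *active* if both $t$ and $w$ are good, and *idle* otherwise. This schedule depends only on $C$. At calibration and idle steps, the optimizer queries the origin.

Every idle step is caused by a bad value of $t$ or a bad value of $w$. Both counters increase after an idle step, so each bad value causes at most one idle step in each role. Hence there are at most $2K\le t_0$ idle steps. The number $n'$ of active steps satisfies

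$$n'\ge n-5K\ge11n/16.$$

**The corrected stream.** Let $t_1<\dots<t_{n'}$ be the active steps. Let $w_j$ be the number of idle steps before $t_j$, and put $w_0=0$. Define

$$Y_j=\hat P_{t_j}-\hat P_{t_0}-\hat P_{w_j},\qquad j=0,\dots,n'.$$

Run Algorithm 1 for $n'$ steps, with the penalty of Section 3. Make its $j$th query at time $t_j$, and give it the response

$$Y_j-Y_{j-1}=\hat g_{t_j}+\sum_{t_{j-1}<t<t_j}\hat g_t-\sum_{w_{j-1}<t\le w_j}\hat g_t. \tag{10}$$

We check Assumption 1 for this stream.

Both sums in (10) have $w_j-w_{j-1}$ terms. The first consists of idle steps. The second consists of calibration steps, because $w_j\le t_0$. All these terms are evaluated at the origin, so their means cancel. The gradient part of (10) is therefore an unbiased subgradient at the $j$th query.

Each batch appears at most once among all the responses (10). Algorithm 1 reads a calibration batch only through the response that contains it. Thus the samples behind different responses are independent, as required.

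Including the penalty, the gradient part of response $j$ has second moment at most $4G^2+2(w_j-w_{j-1})G^2$. Since $n'+2w_{n'}\le n$, we may take $V=4nG^2$.

The noise in (10) is a fixed linear function of $z$, applied to each column separately. Its columns are therefore i.i.d. Gaussian with known covariance. Its $j$th prefix sum is the noise in $Y_j$, which involves three good times. By Minkowski's inequality we may take $\mathcal E=12\nu\operatorname{rmse}(C)$.

Inequality (4) now bounds the excess risk by

$$\frac{16R}{11n}\left(8G\sqrt n+60\,\nu\operatorname{rmse}(C)\sqrt{d\ln(n+1)}\right).$$

Dividing by $GR$ proves the theorem. $\square$

### B.2 Proof of Theorem 4

In both constructions all examples have the same loss $F$, which is chosen at random.

**The noise term.** Let $s$ be uniform on $\{\pm1\}^d$. Take $F(\theta)=\langle c,\theta\rangle$, where

$$c=\frac{a\,s}{\sqrt d},\qquad a=\min\left\{G,\ \frac{\nu\sqrt d}{4\|C\mathbf 1\|}\right\}.$$

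The transcript $\hat g$ does not depend on the queries. Given $s$, its columns are independent, and column $j$ has law $\mathcal N(c_j\mathbf 1,\nu^2(C^\top C)^{-1})$. The two possible laws of this column have KL divergence

$$\frac{2a^2\|C\mathbf 1\|^2}{d\nu^2}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. This distance equals $\mathbb E\,|\mathbb E[s_j\mid\hat g]|$. Since $|\mathbb E[s_j\mid \hat g]|\le1$, it follows that $\mathbb E\|\mathbb E[c\mid\hat g]\|^2\le a^2/4$.

Every output of norm at most $R$ therefore has $\mathbb EF(\hat\theta)\ge-aR/2$, whereas the minimum is $-aR$. The excess risk is at least $aR/2$, which gives the first claim.

**The optimization term.** We follow the argument of [18]. Let $D=4n\le d$, let $s$ be uniform on $\{\pm1\}^D$, and take

$$F(\theta)=G\max_{j\le D}s_j\theta^{(j)},$$

where $\theta^{(j)}$ denotes coordinate $j$. The minimum of $F$ over the ball is $-GR/\sqrt D$.

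To choose a subgradient, scan the coordinates $j\le D$ in decreasing order of $|\theta^{(j)}|$, breaking ties by index. Stop at the first $j$ with $s_j=\operatorname{sign}\theta^{(j)}$, where $\operatorname{sign}0=1$. If there is no such $j$, stop at the last coordinate. In either case $j$ attains the maximum, and we return $Gs_j$ times the $j$th basis vector.

Reveal every scanned sign to the optimizer, and count the privacy noise as part of its randomness. Unscanned signs remain independent and uniform. Each newly scanned sign ends the scan with probability at least $1/2$. Hence $n$ queries scan at most $2n$ distinct signs in expectation.

With probability at least $1/2$, some sign $s_j$ is never scanned. Conditioned on any such history, $\mathbb EF(\hat\theta)\ge G\,\mathbb E[s_j]\,\hat\theta^{(j)}=0$. The excess risk is nonnegative on all other histories. Its expectation is therefore at least $GR/(2\sqrt D)=GR/(4\sqrt n)$. $\square$

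## C Analysis for Section 5

### C.1 Proof of Theorem 5

**The matrix.** Let $h=\lfloor\log_2\hat b\rfloor$. Let $\ell(t)$ be the largest power of two dividing $t$, capped at $2^h$. Call $t$ a *root* if $\ell(t)=2^h$. Row $t$ of $C_\circ$ is $c_t$ times the indicator of the interval $(t-\ell(t),t]$, where $c_t=1/\sqrt2$ for roots and $c_t=1/\sqrt{2h}$ otherwise. When $h=0$, every step is a root.

This matrix is lower triangular, invertible and $\hat b$-banded. Each column meets at most one interval of each length, so its squared norm is at most $\frac12+\frac12$. Thus $C_\circ\in\mathcal C_{\hat b}$.

**Its noise.** Let $\xi=\nu C_\circ^{-1}z$ and $\Xi_t=\sum_{i\le t}\xi_i$. The identity $C_\circ\xi=\nu z$ reads

$$\Xi_t=\Xi_{t-\ell(t)}+\nu z_t/c_t.$$

At a non-root, passing from $t$ to $t-\ell(t)$ clears the lowest set bit of $t$. After at most $h$ such steps we reach a multiple of $2^h$. Therefore

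$$\Xi_t=\sqrt2\,\nu\sum_{\text{roots }i\le t}z_i+\Xi'_t, \tag{11}$$

where $\Xi'_t$ is a sum of at most $h$ terms $\sqrt{2h}\,\nu z_i$, with distinct non-roots $i$.

**Upper bound.** By (11), $\xi_t=\sqrt2\,\nu z_t\,\mathbb 1[t\text{ is a root}]+\xi'_t$, where $\xi'$ has prefix sums $\Xi'_t$. The root terms are centered, independent across steps, and independent of $\xi'$. We may thus regard them as part of the oracle $\mathsf g_t$.

There are at most $2n/\hat b$ roots. Including the penalty, Assumption 1 holds for the noise $\xi'$ with

$$V=4nG^2+\frac{4d\nu^2n}{\hat b},\qquad\mathcal E=\sqrt2\,\nu\log_2(2n).$$

Substituting in (4), and using $5\sqrt2\le8$ and $\ln(n+1)\le\log_2(2n)$, gives (5). If $\hat b\le n/\log_2^3(2n)$, the third term of (5) is at most the second. Together with $\operatorname{Risk}\le1$, this gives $\operatorname{Risk}(C_\circ)\le16\psi$.

**Lower bound.** Each row of $C\in\mathcal C_{\hat b}$ has at most $\hat b$ nonzero entries. By Cauchy–Schwarz,

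$$\|C\mathbf 1\|^2\le\hat b\,\|C\|_F^2\le\hat bn.$$

Averaging the two bounds of Theorem 4 gives $\operatorname{Risk}(C)\ge\psi/16$. $\square$

### C.2 Proofs of the corollaries

*Proof of Corollary 5.1.* By (11),

$$\operatorname{rmse}(C_\circ)^2\le4n/\hat b+2h^2\le6n/\hat b.$$

Raise the diagonal entries of $X=C_\circ^\top C_\circ$ to one. This keeps $X$ positive definite, keeps $X_{[i,j]}=0$ for $|i-j|\ge\hat b$, and cannot increase $\operatorname{tr}(A^\top AX^{-1})$. Every such $X$ equals $C^\top C$ for a lower-triangular $\hat b$-banded $C$ [1, Proposition 4.1], and this $C$ has unit columns. Since $n\operatorname{rmse}(C)^2=\operatorname{tr}(A^\top AX^{-1})$, we get $\operatorname{rmse}(C^\star)^2\le6n/\hat b$.

Theorem 3 now gives $\operatorname{Risk}(C^\star)=O(\psi\sqrt{\log n})$. The lower bound in Theorem 5 completes the proof. $\square$

*Proof of Corollary 5.2.* The vector $\mathbf 1$ is the sum of the indicators of the $b$ residue classes modulo $b$, and each class is an allowed participation pattern. Sensitivity at most one therefore implies $\|C\mathbf 1\|\le b$. Theorem 4 gives the lower bound.

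For the upper bound, take $C_\circ/\sqrt k$ with $\hat b=b$. Columns at least $b$ apart have disjoint supports, and a pattern contains at most $k$ steps. Hence the sensitivity is at most one. Dividing the matrix by $\sqrt k$ is the same as multiplying $\sigma$ by $\sqrt k$. Since $b\le n/\log_2^3(2n)$ and $\sqrt k/\sqrt{nb}=1/b$, Theorem 5 gives the claim. $\square$

*Proof of Corollary 5.3.* With $n$ steps, the effective number of bands is $b'=\min\{\hat b,n\}$.

For the upper bound, take $n=\min\{m,\lceil\sqrt{\hat b}/\alpha\rceil\}$ and $B=\lfloor m/n\rfloor$. Then $\sigma\sqrt d/B\le2n\alpha$, and (5) gives

$$\mathrm{OPT}_{\hat b}=O\!\left(n^{-1/2}+\alpha\sqrt{n/b'}+\alpha\log^{3/2}(2m)\right).$$

Here $n^{-1/2}\le m^{-1/2}+\hat b^{-1/4}\sqrt\alpha$. Since $n\le2\sqrt{\hat b}/\alpha$, we also have $\alpha\sqrt{n/b'}\le\alpha+\hat b^{-1/4}\sqrt{2\alpha}$.

For the lower bound, every admissible choice has $4n\le d$ and $\sigma\sqrt d/B\ge n\alpha$. By Theorem 5, its risk is at least

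$$\frac1{16}\min\left\{1,\ n^{-1/2}+\alpha\sqrt{n/b'}\right\}.$$

The sum inside the minimum is at least $m^{-1/2}$ and at least $\alpha$. By the AM–GM inequality, it is also at least $\hat b^{-1/4}\sqrt\alpha$. Each of these three quantities is at most one, and the claim follows. $\square$
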